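# A Tight Lower Bound for Select-and-Measure Data Release under Basic Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a pure differentially private algorithm *width $M$* if it adaptively composes steps that each depend on at most $M$ linear queries, and adds up their privacy costs. MWEM has width $|Q|$. For domains and query sets of size at least $(\varepsilon n)^3$, we prove that no algorithm of width $\mathrm{poly}(|Q|)$ improves MWEM's worst-case error by more than a constant factor. We also determine the best error at every larger width, up to constants in most of the range and up to a polylogarithmic factor in the rest.

## 1 Introduction

Many algorithms for private data release are assembled from a few standard parts. They select queries with the Exponential Mechanism [16], measure them with the Laplace Mechanism [5], and charge each call to a privacy budget. The model example is MWEM, due to Hardt, Ligett and McSherry [10]. Given $n$ records from a domain $D$, it answers a set $Q$ of linear queries with $\varepsilon$-differential privacy and maximum error

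$$O\left(n\Big(\frac{\log|D|\log|Q|}{\varepsilon n}\Big)^{1/3}\right).$$

The net mechanism of Blum, Ligett and Roth [2] has the same bound, and for many years nothing better was known. Fitzsimons [6] and Zou [20] recently replaced the cube root by a square root, which is optimal. Both abandon step-by-step accounting to do so. This leaves open how much can be gained from the original parts, for instance by measuring queries outside $Q$, dividing the budget unevenly, or fitting the measurements differently.

We show that in the worst case these changes gain only a constant factor, unless a single step examines superpolynomially many queries.

### 1.1 Our Results

Write $N=\varepsilon n$, $L=\log|D|$ and $K=\log|Q|$, with natural logarithms. Our general results assume that

$$\varepsilon\le1,\qquad N\text{ exceeds an absolute constant},\qquad LK\le N,\qquad \min\{|D|,|Q|\}\ge N^3. \tag{$*$}$$

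The third condition says that MWEM's bound is nontrivial. Some condition like the fourth is needed, because small domains and query sets can be measured directly. For $M\ge|Q|$ define

$$\alpha(M)=\max\left\{\Big(\frac{LK}{N}\Big)^{1/3}\Big(\frac{K}{\log M}\Big)^{1/6},\ \Big(\frac{LK}{N}\Big)^{1/2}\right\}.$$

1. Under $(*)$, every algorithm of width $M$ has worst-case error $\Omega(n\alpha(M))$. MWEM is therefore optimal at polynomial width, in all four of $n,\varepsilon,|D|,|Q|$. Improving its bound by a factor $t$ requires width $|Q|^{\Omega(t^6)}$.
2. Under $(*)$, error $O(n\alpha(M))$ is achievable when $\log M\le N/(L\log^{10}N)$ or $\log M\ge 11N$. In between, our bounds differ by at most $O(\log^{5/3}N)$.
3. At polynomial width, MWEM is already optimal for two-way marginals on $d$ binary attributes, when $d\log d\le N\le d^{5/2-\gamma}$ for a fixed $\gamma>0$.
4. For $(\log^2n)/n\le\varepsilon\le n^{-1/4}$, the cube root persists up to logarithms even if the algorithm may also release Laplace-noised histograms of any size.

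The main lower bound rests on a limit to what these algorithms reveal. A general $\varepsilon$-differentially private mechanism can distinguish $\exp(\Theta(N))$ datasets. An algorithm of width $M$ can distinguish only $\exp(O(N^{2/3}(L\log M)^{1/3}))$.

## 2 Our Approach

We define width in Subsection 2.1. In Subsection 2.2 we show that every transcript of a narrow algorithm is nearly as likely under some small subsample as under the true data. Subsection 2.3 combines this with a packing argument.

### 2.1 Differential Privacy and Width

A dataset is a function $B:D\to\mathbb N$, and its size $n$ is public. A *linear query* is a function $f:D\to[-1,1]$, with $f(B)=\sum_x f(x)B(x)$. The *error* of answers $(a_q)_{q\in Q}$ is $\max_q|a_q-q(B)|$. Our lower bounds do not require the answers to come from synthetic data.

**Definition 2.1.** A mechanism $\mathcal S$ is a *step of width $M$ and cost $\varepsilon_0$* if there are linear queries $f_1,\dots,f_M$ such that, for all datasets $B,B'$ and events $E$,

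$$\Pr[\mathcal S(B)\in E]\le \exp\Big(\varepsilon_0\max_{j\le M}|f_j(B)-f_j(B')|\Big)\Pr[\mathcal S(B')\in E].$$

An *algorithm of width $M$ and budget $\varepsilon$* accesses the data through a finite sequence of such steps, whose costs sum to at most $\varepsilon$ on every run. Each step, including its queries and cost, may depend on the algorithm's coins and on earlier outputs. The coins and outputs form the *transcript*, and the answers are any function of it.

Such an algorithm is $\varepsilon$-differentially private under addition or removal of a record. Its queries need not belong to $Q$. Neither its running time nor its number of steps is limited.

The usual privacy proofs give the following widths.

- The Laplace Mechanism for one query has width 1.
- Sampling $r$ with probability proportional to $\exp(\varepsilon_0 s(B,r)/2)$ has width $M$ and cost $\varepsilon_0$ whenever $|s(B,r)-s(B',r)|\le\max_j|f_j(B)-f_j(B')|$. The number of possible outputs is irrelevant.
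- Report-noisy-max over $M$ linear queries has width $M$. So does one run of the sparse vector technique over at most $M$ linear queries.

In particular, MWEM and the net mechanism both have width $|Q|$.

### 2.2 Subsampling and Packing

Let $P_B$ be the law of the transcript on input $B$.

**Lemma 2.1.** *For every algorithm of width $M$ and budget $\varepsilon$, and every integer $1\le m\le n$, there is a distribution $R$ such that all datasets $B$ of size $n$ and all events $E$ satisfy*

$$P_B(E)\le\exp\left(mL+2N\sqrt{\frac{\log 2M}{m}}\right)R(E).$$

*Proof.* Fix integers $n_1,\dots,n_m\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$ with sum $n$. For $z\in D^m$, let $B_z$ contain $n_i$ copies of $z_i$ for each $i$.

Draw $z_1,\dots,z_m$ independently from $B/n$. For any linear query, $f(B_z)-f(B)$ is centered and subgaussian with variance proxy $\sum_i n_i^2\le 2n^2/m$. Hence any $M$ linear queries satisfy

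$$\mathbb E_z\max_j|f_j(B_z)-f_j(B)|\le 2n\sqrt{\log(2M)/m}. \tag{1}$$

There are finitely many datasets of size $n$, so the laws $P_B$ have densities with respect to a common measure. Fix a transcript $\pi$. It determines the costs $\varepsilon_t$ and queries $f_{t,j}$ of all steps. Multiplying the likelihood ratios of the steps gives

$$P_B(\pi)\le\exp\Big(\sum_t\varepsilon_t\max_j|f_{t,j}(B_z)-f_{t,j}(B)|\Big)P_{B_z}(\pi).$$

Since $\pi$ is fixed, (1) applies to every term of the sum. So some $z$, which may depend on $\pi$, makes the exponent at most $2N\sqrt{\log(2M)/m}$. Take $R=|D|^{-m}\sum_zP_{B_z}$, and use $P_{B_z}(\pi)\le e^{mL}R(\pi)$. ∎

Balancing the two terms leads to the choice

$$m=\left\lceil\min\left\{\Big(\frac{N^2\log 2M}{L^2}\Big)^{1/3},\ \frac NL\right\}\right\rceil. \tag{2}$$

**Corollary 2.2.** *Suppose $1\le L\le N\le n$, and let $m$ be given by (2). Consider at least $e^{4mL}$ datasets of size $n$, any two of which differ by at least $\Delta$ on some query in $Q$. For every algorithm of width $M$ and budget $\varepsilon$, one of them causes error at least $\Delta/2$ with probability at least $1-1/|D|$.*

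*Proof.* There is a distribution $R$ with $P_B\le e^{3mL}R$ for all $B$. If the first term attains the minimum in (2), this follows from Lemma 2.1. Otherwise take $R=P_{B_0}$ for any $B_0$ of size $n$, since $P_B\le e^{2N}P_{B_0}$.

The events $E_B$ that the error on $B$ is below $\Delta/2$ are disjoint. Thus $\sum_BP_B(E_B)\le e^{3mL}$, and some term is at most $e^{-mL}\le1/|D|$. ∎

Random queries provide the separation, as in earlier packing arguments [12, 9]. We prove the form we need.

**Lemma 2.3.** *Let $0<\gamma<1$ and $k\ge e^{3/\gamma}$. Let $V$ be a set of fewer than $\exp(k^{1-\gamma})$ nonzero vectors in $\{0,\pm1\}^X$. There are $q_1,\dots,q_k\in\{\pm1\}^X$ such that every $v\in V$ with $t$ nonzero entries satisfies*

$$\max_j|\langle q_j,v\rangle|\ge\sqrt{tg/8},\qquad\text{where } g=\min\{t,\lfloor(\gamma\log k)/3\rfloor\}.$$

*Proof.* Split the support of $v$ into $g$ groups, each of size at least $t/2g$, and draw $q$ uniformly. The sum $S$ of $q(x)v(x)$ over a group is symmetric and has $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, $S\ge\frac12\sqrt{t/2g}$ with probability at least $3/32>e^{-3}$.

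This holds for all groups with probability at least $e^{-3g}\ge k^{-\gamma}$, and then $\langle q,v\rangle\ge\sqrt{tg/8}$. So $k$ independent draws all fail with probability at most $\exp(-k^{1-\gamma})$. Take a union bound over $V$. ∎

### 2.3 Putting Things Together

#### 2.3.1 Formal Guarantees

**Theorem 2.1.** *For all sizes $|D|,|Q|$ satisfying $(*)$, there is a query set $Q$ with the following property. For every $M\ge|Q|$ and every algorithm of width $M$ and budget $\varepsilon$, some dataset of size $n$ causes error $\Omega(n\alpha(M))$ with probability at least $1-1/|D|$.*

*Proof.* Let $V$ contain all nonzero vectors in $\{0,\pm1\}^D$ with at most $80N/L$ nonzero entries. Then $\log|V|\le160N<\sqrt{|Q|}$. Obtain $Q$ from Lemma 2.3 with $\gamma=1/2$.

Given $M$, take $m$ from (2) and put $r=20m$, so that $r\le40N/L\le N$. Choose $r$ disjoint parts of $D$, each of size $\ell=\lfloor|D|/r\rfloor\ge\sqrt{|D|}$. Consider the sets having one element in each part. At most $2^r\ell^{r/2}$ of them agree with a given one in half the parts or more. A greedy choice therefore gives at least

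$$\ell^{r/2}2^{-r}\ge|D|^{r/5}=e^{4mL}$$

sets whose pairwise symmetric differences have size between $r$ and $2r$.

Turn each set into a dataset by repeating its elements $\lfloor n/r\rfloor$ times and padding with a fixed record. By the choice of $Q$, any two of these datasets differ on some query by

$$\Omega\Big(\frac nr\sqrt{r\min\{r,K\}}\Big)=\Omega\Big(n\min\big\{1,\sqrt{K/m}\big\}\Big).$$

By (2), $\sqrt{K/m}=\Theta(\alpha(M))$, and by $(*)$, $\alpha(M)\le1$. Corollary 2.2 completes the proof. ∎

The exponent $1/6$ in $\alpha(M)$ is the correct one.

**Theorem 2.2.** *Assume $(*)$. For every $Q$ and every $M\ge|Q|$, there is an algorithm of width $M$ and budget $\varepsilon$ that outputs a synthetic dataset (a fractional weighting of $D$). On every input, with probability at least $1-1/N$, its error is*

- *$O(n\alpha(M))$ if $\log M\le\max\{8000K,\ N/(L\log^{10}N)\}$ or $\log M\ge11N$;*
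- *$O(n\alpha(M)\log^{5/3}N)$ otherwise.*

Section 4 describes the algorithm, and Appendix A gives the proof.

#### 2.3.2 Variations

The authors of [10] suggest returning the last iterate, reapplying old measurements, and adjusting the budget as the run proceeds. None of these changes the width, so Theorem 2.1 covers them. They also suggest measuring whole histograms and cuboids, which we treat in Subsection 3.2.

The theorem does not cover steps based on arbitrary nonlinear statistics, or privacy analyses that do better than summing the costs.

### 2.4 Related Work

Packing arguments give the lower bound $\Omega(n\sqrt{LK/N})$ for all pure differentially private mechanisms [12, 9]. This is the second term of $\alpha(M)$. To our knowledge, it was also the best lower bound known for our class. Nikolov and Ullman [18] asked whether it is attainable. Nikolov [17] settled the analogous question for average error. Fitzsimons [6] attained the bound for maximum error, and Zou [20] did so in polynomial time. The rate in the case $\log M\ge11N$ of Theorem 2.2 is therefore theirs. Under $(\varepsilon,\delta)$-differential privacy, the multiplicative weights rate was already known to be essentially optimal [3, 14].

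Zou attributes the cube root to step-by-step composition, by balancing the terms in the upper bound for multiplicative weights. Theorem 2.1 supplies a corresponding lower bound for every algorithm of polynomial width.

The closest antecedent of Lemma 2.1 is Lemma 5.1 of Fitzsimons [6]. It also uses Maurey's sampling argument to dominate the likelihood of a fixed transcript. That lemma uses the softmax form of one particular process with equal step costs, and it serves an upper bound. Ours applies to arbitrary steps with adaptive costs. Subsampling entered private data release with [2]. Lemma 2.1 can also be read as a bound on max-information, for which the general bound under pure privacy is $O(\varepsilon n)$ [4].

Other lower bounds restrict access to the data in different ways. Gupta et al. [8] limit the total number of statistical queries. Asi et al. [1] prove a lower bound for selection from Gaussian aggregates, and propose the sparse vector technique as a stronger interface. Theorem 2.1 applies to that interface under basic composition, when each run has length $\mathrm{poly}(|Q|)$.

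## 3 Standard Queries and Measurements

The queries in Theorem 2.1 are random, and its datasets have few distinct records. We now show that the lower bound holds for a standard query class, and that a version of it survives histogram measurements.

### 3.1 Contingency Tables

Let $D=\{\pm1\}^d$, and let $Q$ consist of the products $x_ix_j$ for $i<j$. These are the second-order Hadamard queries used in the experiments of [10]. Each is a signed sum of the four cells of a two-way marginal, so a lower bound for them also applies to the cells.

**Theorem 3.1.** *Fix $a\ge2$ and $0<\gamma<1$. Let $d$ be sufficiently large, $\varepsilon\le1$, and $d\log d\le N\le d^{5/2-\gamma}$. For every algorithm of width $d^a$ and budget $\varepsilon$, some dataset causes error*

$$\Omega_{a,\gamma}\Big(n\big(d\log d/N\big)^{1/3}\Big)$$

*on these queries with probability at least $1-2^{-d}$. This matches MWEM's bound.*

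*Proof.* Here (2) gives $m=\Theta((N^2\log d/d^2)^{1/3})$. Put $r=64m$. Then $r\le n$, $r=\Omega(\log d)$ and $r=o(d^{1-\gamma/2})$.

Apply Lemma 2.3 to all nonzero vectors in $\{0,\pm1\}^r$, with parameter $\gamma/2$ and $k=\lfloor d/2\rfloor$. This gives $w_1,\dots,w_k\in\{\pm1\}^r$. By the Gilbert–Varshamov bound, there is a code in $\{\pm1\}^r$ with distance at least $r/4$ and size at least $e^{r/8}$.

Form all $r\times d$ arrays whose first $k$ columns are $w_1,\dots,w_k$ and whose other columns are codewords. There are at least $e^{rd/16}\ge e^{4mL}$ arrays. Turn each into a dataset by repeating its rows $\lfloor n/r\rfloor$ times and padding with a fixed record.

Two different arrays have different codewords $y,y'$ in some column. The vector $(y-y')/2$ has at least $r/4$ nonzero entries, so $|\langle w_j,y-y'\rangle|=\Omega(\sqrt{r\log d})$ for some $j$. The product of the two corresponding attributes separates the datasets by

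$$\Omega\big(n\sqrt{(\log d)/r}\big)=\Omega\big(n(d\log d/N)^{1/3}\big).$$

Apply Corollary 2.2. ∎

### 3.2 Data Cubes

A *table* with $c$ cells is a map $F:D\to\mathbb R^c$ with $\|F(x)\|_1\le1$ for all $x$, extended linearly to $\mathbb R^D$. Histograms, cuboids and normalized matrix-mechanism strategies are all tables. We allow two kinds of step with cost $\varepsilon_0$.

- A *measurement* releases $F(B)$ with independent $\mathrm{Lap}(1/\varepsilon_0)$ noise in each cell. The number of cells is unrestricted.
- A *selection* is any mechanism defined on $\mathbb R^D$ that satisfies Definition 2.1 with $\max_j\|F_j(B-B')\|_1$ in place of $\max_j|f_j(B)-f_j(B')|$. It may use at most $n^a$ tables, for a fixed $a$, with at most $N^{2/3}$ cells each.

Selections include the rule of [10] that scores cuboids of this size by the sum of their cell errors.

The datasets of Theorem 2.1 are easy in this model, because one histogram reveals their support. The next theorem uses smooth distributions in their place. Its proof is in Appendix B.

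**Theorem 3.2.** *Fix $a$. Let $n$ be sufficiently large and $\log^2n\le\varepsilon n\le n/\log n$. There are $D$ and $Q$ of size $\mathrm{poly}(n)$ with the following property. For every adaptive composition of measurements and selections with total cost at most $\varepsilon$, some dataset causes error*

$$\Omega_a\left(\frac1{\sqrt{\log n}}\min\Big\{\frac{n^{2/3}}{\varepsilon^{1/3}},\ \frac{\sqrt n}{\varepsilon}\Big\}\right)$$

*with probability at least $1/2$.*

For $\varepsilon\le n^{-1/4}$ the first term is the minimum, and MWEM is within $O(\log^{7/6}n)$ of it.

## 4 A Matching Algorithm

To reach error $\eta n$, MWEM makes about $L/\eta^2$ updates, at cost about $K/(\eta n)$ each. With width $|Q|^{O(s)}$ we can select a block of $s$ updates at once. If the block changed every log-weight by $O(\eta\sqrt s)$, selecting it would cost about $\sqrt sK/(\eta n)$. The total cost would fall by a factor $\sqrt s$, matching Theorem 2.1.

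A block can, however, change some log-weights by as much as $\eta s$. We use the fact that large changes can be detected from a small sample of the block. We split its effect into levels by magnitude. Higher levels have greater sensitivity but far fewer candidates, and they turn out to be cheaper to select. The decomposition follows the idea of multilevel Monte Carlo [7]. We also keep the weights bounded below, as in work on tracking experts [13].

Let $p=B/n$. For a positive weighting $A$ of $D$ and a function $g$ on $D$, define

$$\Psi(A)=\sum_x\big(A(x)-p(x)\log A(x)\big)-1,\qquad \Gamma_A(g)=\langle g,p-A\rangle-\langle g^2,A\rangle.$$

The potential $\Psi$ measures the fit of $A$, and $\Gamma_A(g)$ estimates the improvement from multiplying $A$ by $e^g$. Write $[A]$ for $A$ clipped pointwise to $[\,|D|^{-2},1]$.

Let $Q^*$ list the queries of $Q$, their negations, and the constants $\pm1$. Its length is $\kappa=2|Q|+2$. A *block* is a sequence $v=(q_1,\dots,q_t)$ from $Q^*$, of length $|v|=t$. Let $A_v$ be the result of applying $A\leftarrow[Ae^{\eta q_i}]$ for $i=1,\dots,t$.

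Given $s=4^{J+1}$ with $J\ge0$ and a step size $\eta$, set

$$h=\eta\sqrt s,\quad H_j=2^jh,\quad h_j=\min\{H_j,1\},\quad b_j=\frac{(j+1)s}{4^j},\quad \delta_j=\sqrt{\frac{b_jh_jh^3}{s}}.$$

**Lemma 4.1.** *Let $A=[A]$ have total weight at most 2. There are families $\mathcal G_0,\dots,\mathcal G_J$ of functions on $D$, determined by $A,Q,s,\eta$, such that:*

1. *every $g\in\mathcal G_j$ has $\|g\|_\infty\le h_j$, and $\log|\mathcal G_j|\le2000\,b_jK$;*
2. *for every distribution $p$ and every block $v$ of length $s$,*

$$\Psi(A)-\Psi(A_v)\le2h^2+600\sum_{j=0}^J\max\{1,H_j\}\max_{g\in\mathcal G_j}\Gamma_A(g).$$

The algorithm appears in Figure 1. Its first phase makes updates until no family offers much improvement. By Lemma 4.1, no full block does either. Its second phase then finds a shorter block that no further update can substantially improve.

> **Inputs:** Dataset $B$, budget $\varepsilon$, block length $s$, step size $\eta$.
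>
> Let $A$ be the uniform distribution on $D$. Put $\lambda=26000\,\eta^2$ and $\beta=4\log\kappa/\lambda$.
>
> **Phase 1.** Repeat the following pass, aborting before the cost of this phase would exceed $\varepsilon/2$. For $j=J,J-1,\dots,0$:
>
> 1. Sample $g\in\mathcal G_j\cup\{\bot\}$ with probability proportional to $\exp(2002\,b_jK\,\Gamma_A(g)/\delta_j)$, where $\Gamma_A(\bot)=2\delta_j$.
> 2. If $g\ne\bot$, multiply $A$ by $e^g$, normalize it, clip it, and begin a new pass.
>
> The phase ends when a pass returns $\bot$ at every level.
>
> **Phase 2.** Sample a block $v$ with $0\le|v|\le s$, with probability proportional to $\exp(-\beta(\Psi(A_v)+\lambda|v|))$.
>
> **Output:** $nA_v/\|A_v\|_1$.

**Figure 1:** Multiplicative weights with wide selections. The families $\mathcal G_j$ are those of the current $A$.

## 5 Conclusions

For large domains and query sets, MWEM's error is the best that basic composition can obtain from steps of polynomial width. Wider steps help at the rate $(\log M)^{-1/6}$, and the optimal square-root error requires $\log M=\Omega(\varepsilon n/\log|D|)$.

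Two gaps remain. Our bounds differ by a polylogarithmic factor when $N/(L\log^{10}N)<\log M<11N$. We also do not know whether very large histograms can beat the cube root when $\varepsilon$ is much larger than $n^{-1/4}$.

## References

1. H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
2. A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. STOC 2008.
3. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
4. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS 2015.
5. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
6. J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
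7. M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
8. A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC 2011.
9. M. Hardt. A study of privacy and fairness in sensitive data analysis. PhD thesis, Princeton, 2011.
10. M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NIPS 2012; arXiv:1012.4763.
11. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
12. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
13. M. Herbster, M. Warmuth. Tracking the best linear predictor. JMLR, 2001.
14. X. Lyu, K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.
15. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
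16. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
17. A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. SODA 2023.
18. A. Nikolov, J. Ullman. Open problem: optimal query release for pure differential privacy. DifferentialPrivacy.org, 2021.
19. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.
20. Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## Appendix A: Proof of Theorem 2.2

We first show that a block is well approximated by a sample of its queries. We then prove Lemma 4.1 and analyze the two phases. The potential is an unnormalized form of the one used in [11, 10]. Put $\varphi(t)=e^t-1-t$.

**Fact A.1.** *We have $\Psi\ge0$, and $\Psi=L$ at the uniform distribution. Normalizing does not increase $\Psi$, and $\Psi([A])\le\Psi(A)+1/|D|$.*

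The function $y\mapsto y-p(x)\log y$ is at least $p(x)$ and increases for $y\ge1$. Raising $y$ to $|D|^{-2}$ increases it by at most $|D|^{-2}$. Finally, $\Psi(tA)$ is minimized when $tA$ has total weight 1.

**Fact A.2.** *For every $f$, we have $\Psi(A)-\Psi(Ae^f)=\langle f,p-A\rangle-\langle\varphi(f),A\rangle$. This is at least $\Gamma_A(f)$ if $\|f\|_\infty\le1$. Also, $\varphi(t)\ge\min\{t^2,|t|\}/e$ for all real $t$.*

The identity is direct, and $\varphi(t)\le t^2$ for $|t|\le1$. For the last claim, $\varphi(-1)=1/e$, the ratio $\varphi(t)/t^2$ increases in $t$, and $\varphi(t)/|t|$ increases in $|t|$ for $t<0$.

Write $f_v=\log(A_v/A)$ and $W=\eta s=H_{J+1}$. When $A=[A]$, each update moves a log-weight by at most $\eta$, so $|f_v|\le W$ for blocks of length $s$.

For $c$ dividing $s$, a random *$c$-coarsening* $\hat v$ of $v$ is defined as follows. Split $v$ into $c$ consecutive groups of equal length. Independently in each group, choose one query uniformly and use it in every position of the group. Over all $v$, at most $\kappa^c$ blocks arise in this way.

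**Lemma A.3.** *For $A=[A]$, $c\ge4$, $x\in D$ and $t\ge0$,*

$$\Pr\big[|f_{\hat v}(x)-f_v(x)|>t\big]\le2\exp\big(-ct^2/32W^2\big).$$

*Proof.* Let $\Delta_i=\eta\sum_{l\le i}(\hat q_l(x)-q_l(x))$ and $\Delta^*=\max_i|\Delta_i|$. Let $d_i$ be the difference between the two log-weights of $x$ after $i$ updates. Clipping is monotone and 1-Lipschitz on log-weights. So $d_i=\theta_i(d_{i-1}+\Delta_i-\Delta_{i-1})$ for some $\theta_i\in[0,1]$, which gives

$$d_i-\Delta_i=\theta_i(d_{i-1}-\Delta_{i-1})-(1-\theta_i)\Delta_i.$$

By induction $|d_i-\Delta_i|\le\Delta^*$, and hence $|d_s|\le2\Delta^*$.

Between ends of groups, $\Delta_i$ has independent centered increments, each in an interval of length $2W/c$. Within a group it moves by at most $2W/c$. If $t\ge8W/c$, then $|d_s|>t$ forces $|\Delta_i|>t/4$ at the end of some group, and Hoeffding's maximal inequality gives the claim. If $t<8W/c$, the claimed bound exceeds $2e^{-2/c}>1$. ∎

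*Proof of Lemma 4.1.* Fix a block $v$ of length $s$ and write $f=f_v$. All statements about functions below hold pointwise on $D$.

For $1\le j\le J+1$, let $c_j$ be the smaller of $s$ and the least power of two that is at least $384js/4^j$. Draw independent $c_j$-coarsenings $\hat v_j$, and put $\xi_j=f_{\hat v_j}-f$. If $c_j=s$, then $\xi_j=0$. Otherwise we use Lemma A.3 with $W^2=h^2s$. In both cases,

$$\Pr[|\xi_j|>t]\le2\exp(-12jt^2/H_j^2). \tag{3}$$

Integrating shows that $e_j=(|\xi_j|-H_j)_+$ has $\mathbb Ee_j\le H_je^{-12j}$. Thus $\sum_j\mathbb Ee_j\le h/100$.

Define

$$u_j=\operatorname{sign}(f_{\hat v_j})\,\big(|f_{\hat v_j}|-H_j\big)_+ .$$

Then $u_{J+1}=0$ and $|u_j-f|\le2H_j+e_j$. For $1\le j\le J$, let $Y_j$ be $u_j-u_{j+1}$ clipped to $[-6H_j,6H_j]$. This clipping changes it by at most $e_j+e_{j+1}$.

Let $Y_0=f-\sum_{j=1}^J\mathbb EY_j$. Telescoping gives

$$|Y_0|\le\mathbb E|f-u_1|+2\sum_j\mathbb Ee_j\le 4h+3h/100\le6H_0.$$

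So $f=\sum_{j=0}^J\mathbb EY_j$, and $|Y_j|\le6H_j$ for every $j$.

Put $w_j=600\max\{1,H_j\}$. Let $\mathcal G_j$ contain all the functions $Y_j/w_j$ that can arise from any $v$. They are bounded by $h_j$. The function $Y_0$ is determined by $v$, so $|\mathcal G_0|\le\kappa^s$. For $j\ge1$, $Y_j$ is determined by $\hat v_j$ and $\hat v_{j+1}$, so

$$|\mathcal G_j|\le\kappa^{c_j+c_{j+1}}\le\kappa^{960b_j}.$$

Since $\log\kappa\le2K$, the first claim follows.

For the second claim we bound the second moments. If $j\ge1$ and $|f|\le H_j/2$, then $Y_j\neq0$ requires $|\xi_j|>H_j/2$ or $|\xi_{j+1}|>H_{j+1}/2$. By (3), this has probability at most $4\cdot16^{-j}$. Hence

$$\mathbb EY_j^2\le36H_j^2\big(\mathbf 1[H_j<2|f|]+4\cdot16^{-j}\big),$$

and this also holds for $j=0$. Summing the geometric series and using Fact A.2,

$$\sum_{j=0}^J\frac{\mathbb EY_j^2}{w_j}\le\frac{36}{600}\Big(6\min\{f^2,|f|\}+6h^2\Big)\le\varphi(f)+h^2.$$

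Since $A$ has total weight at most 2,

$$\begin{aligned}
\Psi(A)-\Psi(A_v)&=\langle f,p-A\rangle-\langle\varphi(f),A\rangle\\
&\le2h^2+\sum_j\mathbb E\big[\langle Y_j,p-A\rangle-\langle Y_j^2,A\rangle/w_j\big]\\
&=2h^2+\sum_jw_j\,\mathbb E\,\Gamma_A(Y_j/w_j).
\end{aligned}$$

Each expectation is at most the maximum over $\mathcal G_j$. ∎

**Lemma A.4.** *Assume $(*)$, $s\le N$, and $\eta^3=C_0LK/(N\sqrt s)$ with $C_0=2\cdot10^5$. Suppose $h(J+1)^3\le1$. Then Phase 1 has width at most $|Q|^{2000s}$. Except with probability $N/|Q|^2$, it finishes without aborting and its final $A$ satisfies*

$$\Psi(A)-\Psi(A_v)\le\lambda s/2\quad\text{for every block $v$ of length $s$.} \tag{4}$$

*Proof.* We begin with the thresholds. We have $\delta_0=h^2$, and for $i\ge j$,

$$\delta_i/\delta_j\le\sqrt{(i-j+1)2^{-(i-j)}}.$$

As $\sum_{l\ge0}\sqrt{(l+1)2^{-l}}<6$, it follows that $\sum_{i\ge j}\delta_i\le6\delta_j$. We also have $2/|D|\le1/N\le\eta^2\le\delta_j\le h^2\le h_j$.

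The product $\max\{1,H_j\}\delta_j$ equals $h^2\sqrt{(j+1)2^{-j}}$ if $H_j\le1$, and $h^2\sqrt{(j+1)h}$ otherwise. Therefore

$$\sum_{j=0}^J\max\{1,H_j\}\delta_j\le h^2\big(6+\sqrt{h(J+1)^3}\big)\le7h^2. \tag{5}$$

A call at level $j$ depends on the data through the linear queries $g/h_j$, for $g\in\mathcal G_j$. Its width is at most $|Q|^{2000s}$, because $b_j\le s$. Its cost is

$$\frac{4004\,b_jKh_j}{n\delta_j}=\frac{4004\,Ks}{nh^3}\,\delta_j=\frac{4004\,\varepsilon}{C_0L}\,\delta_j .$$

The first expression is at least $1/n$, so the phase makes at most $N$ calls.

A call returns a score more than $\delta_j$ below the maximum with probability at most $|\mathcal G_j|e^{-2002b_jK}\le|Q|^{-2}$. Suppose this never happens. Then a returned $g\neq\bot$ has $\Gamma_A(g)\ge\delta_j$, and a returned $\bot$ implies $\max_{g\in\mathcal G_j}\Gamma_A(g)\le3\delta_j$.

By Facts A.1 and A.2, an update at level $j$ decreases $\Psi$ by at least $\delta_j-1/|D|\ge\delta_j/2$. The values $\delta_j$ of all updates therefore sum to at most $2L$. A pass that stops at level $j$ costs at most six times its last call. Allowing also for one pass without an update, the total cost is at most

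$$6\cdot\frac{4004\,\varepsilon}{C_0L}\,(2L+\delta_0)<\varepsilon/2.$$

So the phase does not abort.

Normalizing and then clipping leaves total weight at most 2, so Lemma 4.1 applies to the final $A$. With (5), it bounds the left side of (4) by

$$2h^2+600\cdot3\cdot7h^2\le13000\,\eta^2s=\lambda s/2.\qquad∎$$

**Lemma A.5.** *Let $s\ge1$ be any integer, let $|D|^{-1/2}\le\eta\le1/2$, and let $A=[A]$. Phase 2 has width at most $2\kappa^s$ and cost at most $LK/(4\eta^2n)$. If (4) holds, its error is $O(\eta n)$ except with probability $2/\kappa$.*

*Proof.* The data enter only through $\beta\langle\log A_v,p\rangle$, and $|\log A_v|\le2L$. The width is thus at most the number of blocks, and the cost is $4\beta L/n\le LK/(4\eta^2n)$.

By (4), each block of length $s$ is at most $e^{-\beta\lambda s/2}=\kappa^{-2s}$ times as likely as the empty block. Together these blocks have probability at most $\kappa^{-s}$.

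For a shorter block $v$, let $e_v=\max_{q\in Q^*}\langle q,p-A_v\rangle$, attained at $q$. Since $\pm1\in Q^*$, the total weight of $A_v$ is within $e_v$ of 1. Facts A.1 and A.2 give

$$\Psi(A_v)-\Psi(A_{vq})\ge\eta e_v-\eta^2(1+e_v)-1/|D|\ge\eta e_v/2-2\eta^2.$$

If $e_v\ge4\lambda/\eta+4\eta$, this is at least $2\lambda$. The extension $vq$ is then at least $e^{\beta\lambda}=\kappa^4$ times as likely as $v$. Different blocks have different extensions, so all such $v$ together have probability at most $\kappa^{-4}$.

Every remaining block has $e_v=O(\eta)$. Normalizing $A_v$ changes each $\langle q,A_v\rangle$ by at most $e_v$, so the error is at most $2e_vn$. ∎

*Proof of Theorem 2.2.* There are four cases.

*Case 1: $\log M\le8000K$.* Use MWEM. By Theorem 2.2 of [10], its error after $T$ iterations is at most $2n\sqrt{L/T}+10TK/\varepsilon$, except with probability $2T/|Q|$. Taking $T=\lceil(N\sqrt L/K)^{2/3}\rceil\le N$ gives error $O(n(LK/N)^{1/3})=O(n\alpha(M))$.

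*Case 2: $8000K<\log M\le N/(L\log^{10}N)$.* Let $s\ge4$ be the largest power of 4 with $2000sK\le\log M$. Choose $\eta$ as in Lemma A.4, so that $\eta=O(\alpha(M))$. Then

$$h^3=C_0LKs/N\le C_0/\log^{10}N\qquad\text{and}\qquad J+1\le\log N.$$

For large $N$ we thus have $h(J+1)^3\le1$ and $\eta\le1/2$, so Lemmas A.4 and A.5 apply. Both phases have width at most $M$. Phase 2 costs at most $LK/(4\eta^2n)=\varepsilon h/(4C_0)\le\varepsilon/2$. The failure probability is at most $N/|Q|^2+2/\kappa\le1/N$.

*Case 3: $\log M\ge11N$.* Run only Phase 2 from the uniform distribution, with $\eta=\frac12\sqrt{LK/N}$ and $s=\lceil4N/K\rceil$. Condition (4) holds because $\Psi(A)=L\le\eta^2s$ and $\Psi\ge0$. By Lemma A.5, the cost is at most $\varepsilon$, the width is at most $2\kappa^s\le e^{11N}$, and the error is $O(n\sqrt{LK/N})$.

*Case 4: all other $M$.* Apply Case 1 or 2 at the smaller width $M'$ given by $\log M'=\max\{K,N/(L\log^{10}N)\}$. Then

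$$\alpha(M')\le\sqrt{LK/N}\,\log^{5/3}N\le\alpha(M)\log^{5/3}N.\qquad∎$$

## Appendix B: Proof of Theorem 3.2

We draw the data from a distribution with $d$ unknown parameters. We show that the transcript carries only $O(d)$ nats about them, and then apply Fano's inequality. Implicit constants may depend on $a$.

**The instance.** Put

$$d=\lceil N^{2/3}+\varepsilon^2n\rceil,\qquad \tau=3\sqrt{\log n},\qquad \sigma=\frac1{5\sqrt{d\log n}}.$$

Then $\log n\le d\le2n/\log^2n$. Let $D$ be a list of $n^8$ independent uniform vectors in $\{\pm1\}^d$, together with their negations. Let $Q$ consist of the $d$ coordinates, and write $\mathbb E_D$ for an average over $D$. With probability $1-o(1)$,

$$\|\mathbb E_D\,xx^\top-I\|_{\mathrm{op}}\le1/n,\qquad \sup_{\|w\|_2=1}\mathbb E_D\big(|\langle w,x\rangle|-\tau\big)_+\le n^{-3}.$$

Both follow from Markov's inequality. For the first, the expected squared Frobenius norm is at most $d^2/n^8$. For the second, Hoeffding's inequality bounds the mean for each $w$ by $2n^{-4.5}$. Symmetrization and contraction bound the expected uniform deviation by $O(\sqrt{d/n^8})=O(n^{-3.5})$.

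Fix such a $D$. Every linear query $f$ with $\mu=\mathbb E_D|f|$ then satisfies

$$\|\mathbb E_D\,f(x)x\|_2\le\min\{\tau\mu+n^{-3},\ \mu\sqrt d\}. \tag{6}$$

For $\theta\in\mathbb R^d$, let $p_\theta(x)=(1+\langle\theta,x\rangle)/|D|$. Draw $\theta$ from $\mathcal N(0,\sigma^2I)$, conditioned on $p_\theta$ being nonnegative. By a union bound, this event has probability at least $1/2$. Let $B$ consist of $n$ independent samples from $p_\theta$, and let $\Pi$ be the transcript.

**The information bound.** Put $\psi(t)=\min\{t^2,|t|\}$. This function is 2-Lipschitz and satisfies $\psi(t+t')\le4\psi(t)+4\psi(t')$. It also bounds the relative entropy $|t|-1+e^{-|t|}$ between unit Laplace laws at distance $t$. For a transcript $\pi$ and $z\in\mathbb R^D$, define

$$C_\pi(z)=\sum_{\text{measurements }t}\ \sum_{\text{cells }f\text{ of }F_t}\psi(\varepsilon_tf(z))+\sum_{\text{selections }t}\varepsilon_t\max_j\|F_{t,j}(z)\|_1 .$$

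The chain rule gives $\mathrm{KL}(P_B\|P_{B'})\le\mathbb E_{\pi\sim P_B}C_\pi(B-B')$ for all $B'\in\mathbb R^D$.

Let $u\sim\mathcal N(0,\sigma^2I)$ be independent of everything else. Then $I(\theta;\theta+u)\le\mathbb E\|\theta\|_2^2/2\sigma^2\le d$. Given $\theta+u$, we compare the transcript with a run on the signed weighting $np_{\theta+u}$. This yields

$$\begin{aligned}
I(\theta;\Pi)&\le d+\mathbb E\,\mathrm{KL}(P_B\|P_{np_{\theta+u}})\\
&\le d+4\,\mathbb E\,C_\Pi(np_\theta-np_{\theta+u})+4\,\mathbb E\,C_\Pi(B-np_\theta).
\end{aligned} \tag{7}$$

We show that both expectations in the last line are $O(d)$.

*The first expectation.* The vector $z=np_\theta-np_{\theta+u}$ depends only on $u$, so we may fix the transcript. For a cell $f$, the value $f(z)$ is a centered Gaussian with standard deviation $n\sigma\|\mathbb E_Df(x)x\|_2$. Write $\mu=\mathbb E_D|f|$. These values sum to at most 1 over the cells of a table.

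By (6), a measured cell with $\mu\ge n^{-3}$ contributes at most $\varepsilon_tn\sigma(\tau+1)\mu$ in expectation. A cell with $\mu<n^{-3}$ contributes at most $(\varepsilon_tn\sigma)^2d\mu^2\le\varepsilon_t\mu/n$. Each measurement therefore contributes $O(\varepsilon_tn/\sqrt d)$.

A table used in a selection has at most $N^{2/3}$ cells, so (6) gives $\mathbb E\|F(z)\|_1\le n\sigma(\tau+1)$. As a function of $u$, $\|F(z)\|_1$ is a seminorm bounded by $\|z\|_1\le2n\|u\|_2$. By Gaussian concentration, maximizing over $n^a$ tables adds $O(n\sigma\sqrt{\log n})$ to the expectation. Each selection therefore also contributes $O(\varepsilon_tn/\sqrt d)$.

The total is $O(N/\sqrt d)=O(d)$.

*The second expectation.* Fix $\theta$. First fix $\pi$ as well, and let $z=\tilde B-np_\theta$ for a fresh sample $\tilde B$. Every table has $\mathbb E\|F(z)\|_2^2\le n$, so a measurement contributes at most $\varepsilon_t^2n$.

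A table used in a selection has at most $d$ cells, so $\mathbb E\|F(z)\|_1\le\sqrt{dn}$. By the bounded differences inequality, maximizing over $n^a$ tables adds $O(\sqrt{n\log n})=O(\sqrt{dn})$. Hence, for every $\pi$,

$$\mathbb E\,C_\pi(\tilde B-np_\theta)\le\varepsilon^2n+O(\varepsilon\sqrt{dn})=O(d).$$

It remains to account for the dependence of $\Pi$ on $B$. Replacing one record changes $C_\pi$ by at most $4\varepsilon$. So $C_\pi(\tilde B-np_\theta)$ is subgaussian with variance proxy $4\varepsilon^2n$. The Donsker–Varadhan inequality, used as in [19], gives

$$\mathbb E\,C_\Pi(B-np_\theta)\le O(d)+\sqrt{8\varepsilon^2n\,I(B;\Pi\mid\theta)}.$$

Given $\theta$, the records $x_i$ are independent. Replacing one changes the log-likelihood of $\Pi$ by at most $2\varepsilon$, so the two laws have relative entropy $O(\varepsilon^2)$. As in [15],

$$I(B;\Pi\mid\theta)\le\sum_iI(x_i;\Pi\mid x_{-i},\theta)=O(\varepsilon^2n).$$

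The second expectation is thus $O(d)$, and (7) gives $I(\theta;\Pi)=O(d)$.

**The error.** A Euclidean ball of radius $\rho\sigma\sqrt d$ has prior probability at most $2(\rho\sqrt e)^d$. For a sufficiently small constant $\rho>0$, Fano's inequality shows that any estimate computed from $\Pi$ lies within that distance of $\theta$ with probability at most

$$\frac{I(\theta;\Pi)+\log2}{d\log(1/(\rho\sqrt e))-\log2}\le\frac14 .$$

Apply this to the released answers divided by $n$.

Given $\theta$, the vector $Q(B)/n$ of true answers has mean $(\mathbb E_Dxx^\top)\theta$ and total variance at most $d/n$. Therefore

$$\mathbb E\|Q(B)/n-\theta\|_2^2=O(d/n)=o(\sigma^2d).$$

With probability at least $3/4-o(1)$, the released and true answers are thus at Euclidean distance at least $\rho\sigma n\sqrt d/2$. Some query then has error at least $\rho\sigma n/2=\Omega(n/\sqrt{d\log n})$. By averaging, this happens with probability at least $1/2$ for some fixed dataset. Substituting the value of $d$ gives the theorem. ∎
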